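# Computational Complexity of Minimum Volume Ball Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** With confidence sets and mode estimation as motivating applications, we consider the problem of learning a small Euclidean ball that holds a prescribed mass of an arbitrary distribution on $\mathbb R^d$. The learner must return a ball of mass $q$, whose volume is compared with that of the smallest ball of mass $p>q$. The best known polynomial-time guarantee on this ratio is $\exp(O(d/\log d))$. We show that the problem has a threshold at $g(p)=Q\big(\sqrt{(1-p)/p}\big)$, where $Q$ is the Gaussian tail function. For every $q<g(p)$, we give a polynomial-time algorithm with volume ratio $1+o(1)$. For every $1/2\le p<1$ and $q>g(p)$, we prove that the ratio $\exp(d^{1-c})$ is NP-hard to attain for any $c>0$. Under the randomized exponential time hypothesis, the optimal ratio in this range is $\exp(d/\log^{\Theta(1)}d)$. For $p<1/2$, the threshold is correct up to a constant factor under the small-set expansion hypothesis.

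## I. Introduction

Many tasks in unsupervised learning ask for a small region that carries a large share of the data. Examples are confidence sets and anomaly detection [1], [2], and multivariate mode estimation [3]. We consider the case in which the region is a Euclidean ball. Given samples from an arbitrary distribution on $\mathbb R^d$, the goal is to find a ball of mass at least $q$ whose volume is close to that of the smallest ball of mass $p$, where $q<p$ are constants.

The problem is statistically easy, since $O(d)$ samples suffice. The difficulty is computational. Centering the ball at the sample point with the smallest $k$-nearest neighbor ($k$-NN) distance loses a factor of at most $2^d$ in volume, and coresets reduce this to $\exp(O(d/\log d))$. Gao, Shan, Srinivas and Vijayaraghavan [4] obtained a much smaller ratio by returning an ellipsoid, and gave hardness results for learners that must return a ball. These results do not determine which pairs $(p,q)$ are hard. They also leave open whether some constant slack in coverage lets a ball beat the coreset bound on worst-case data.

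Both questions are governed by the function

$$g(p)=Q\Big(\sqrt{\tfrac{1-p}{p}}\Big),\qquad Q(t)=\Pr[\mathcal N(0,1)\ge t],\qquad g(0)=0. \tag{1}$$

Our results are as follows. *(a)* For every $q<g(p)$, we design a polynomial-time algorithm that returns a ball with volume ratio $1+o(1)$, with no assumption on the distribution. *(b)* For every $p\in[1/2,1)$ and $q>g(p)$, we prove that the ratio $\exp(d^{1-c})$ is NP-hard for all $c>0$. Under the randomized exponential time hypothesis (ETH), the coreset bound is then optimal up to the power of the logarithm. For instance, when the benchmark ball holds $90\%$ of the mass, $36\%$ can be covered with essentially no loss in volume, while covering $37\%$ costs a nearly exponential factor. *(c)* For $p<1/2$, the small-set expansion (SSE) hypothesis gives the same hardness once $q$ exceeds an absolute constant times $g(p)$. The exact constant for $p<1/2$ and the boundary case $q=g(p)$ remain open.

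### A. Related work

Ben-David, Eiron and Simon [5] introduced densest region detection as a learning problem and proved that it is NP-hard to approximate within some constant factor. Shenmaier [6] proved that finding the smallest ball containing $k$ of $n$ points is NP-hard. The coreset algorithms of [7] and [8] give radius ratios $1+\widetilde O(1/\log d)$ and $1+O(1/\log d)$ for all constants $q<p$; see [4, Section 1.4]. The work of [4] achieves volume ratio $\exp(d^{1/2+o(1)})$ with an ellipsoid, and a constant ratio with a ball when the covered points are nearly isotropic. It also shows that radius ratio $1+d^{-c}$ is NP-hard without slack, and SSE-hard with a constant-factor loss in coverage. Ellipsoidal benchmarks are treated in [9]. The limit $g(p)\to1/2$ as $p\to1$ parallels the hardness of proper agnostic learning of halfspaces [10], [11].

Our algorithm uses Gaussian rounding of a semidefinite relaxation [12] and Frank–Wolfe iterations [13]. It treats a few dominant directions separately from the rest, an idea familiar from global correlation rounding [14]. Stereographic projection followed by conformal recentering appears in the construction of geometric separators [15]. Our NP-hardness proof uses the label cover subspace and decoding argument of [16], [17]. The SSE reduction samples tuples of vertices as in [18], and uses the link between expansion and the absence of sparse vectors developed in [19], [20].

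## II. Problem Formulation

Let $B(c,R)$ be the closed ball with center $c\in\mathbb R^d$ and radius $R$. For a distribution $\mathcal D$, define

$$R_p(\mathcal D)\triangleq\inf\{R:\ \mathcal D(B(c,R))\ge p\text{ for some }c\}.$$

For a dataset $\mathcal X=\{x_1,\dots,x_n\}$, possibly with repetitions, $R_p(\mathcal X)$ refers to the empirical distribution, and the infimum is attained. We consider two versions of the problem.

**Empirical version:** Given $\mathcal X$, find a ball that contains at least $qn$ points and has radius close to $R_p(\mathcal X)$.

**Learning version:** A *$(p,q,\Gamma)$-learner* draws independent samples from an arbitrary $\mathcal D$ and runs in polynomial time. With probability at least $2/3$, it returns a ball $B(c,R)$ such that

$$\mathcal D(B(c,R))\ge q\qquad\text{and}\qquad R^d\le\Gamma(d)\,R_p(\mathcal D)^d .$$

Our algorithm is stated in the real-arithmetic model, with Gaussian draws and symmetric eigendecompositions as primitives. The lower bounds concern randomized Turing machines whose time is polynomial in $d$ and the bit length of the samples. The randomized ETH asserts that 3SAT on $s$ variables has no randomized algorithm running in time $2^{o(s)}$. We write $\varphi$ for the standard normal density and $\langle A,B\rangle=\operatorname{tr}(AB)$ for symmetric matrices.

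### A. Preliminaries

The following two lemmas are proved in Appendix A.

**Lemma 1.** *The function $g$ is continuous, increasing and convex on $[0,1]$, and $g(1)=1/2$. In particular, $g(p)\le p/2$.*

A *frame* is a pair $(z,r)$ with $z\in\mathbb R^d$ and $r>0$. We write vectors of $\mathbb R^{d+1}$ as $v=(v',v_0)$ with $v_0\in\mathbb R$. A frame represents a center $c$ by its inverse stereographic projection

$$v(c)\triangleq\frac{\big(2r(c-z),\ \|c-z\|^2-r^2\big)}{\|c-z\|^2+r^2}. \tag{2}$$

This is a bijection from $\mathbb R^d$ to the unit sphere without the point $(0,1)$. Its inverse is $c(v)=z+rv'/(1-v_0)$. For a radius $R$, define

$$a_i\triangleq\big(2r(x_i-z),\ \|x_i-z\|^2-R^2-r^2\big),\qquad b_i\triangleq\|x_i-z\|^2-R^2+r^2. \tag{3}$$

For $\kappa\in(0,1)$ and a unit vector $e=(e',e_0)$, the frame obtained by *zooming toward $e$* is

$$z^+=z+\frac{\kappa r e'}{1-\kappa e_0},\qquad r^+=\frac{r\sqrt{1-\kappa^2}}{1-\kappa e_0}. \tag{4}$$

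We measure how well a frame locates a center $c$ by

$$\Psi_c(z,r)\triangleq\frac{\|c-z\|^2+r^2}{2r}\ \ge\ \|c-z\|. \tag{5}$$

**Lemma 2.** *For every frame and every $c\in\mathbb R^d$:*

*(i) $x_i\in B(c,R)$ if and only if $\langle a_i,v(c)\rangle\ge b_i$.*

*(ii) $\Psi_c(z^+,r^+)=\Psi_c(z,r)\,\big(1-\kappa\langle e,v(c)\rangle\big)/\sqrt{1-\kappa^2}$.*

## III. Algorithm

Our algorithm, BallSearch (Algorithm 1), explores a tree of frames. By Lemma 2(i), the task in each frame is to find a unit vector satisfying many linear inequalities. The subroutine RoundOrZoom (Algorithm 2) tries a normalized Gaussian vector with an optimized covariance. When this does not work, the optimality conditions yield a constant number of directions, one of which is correlated with the optimal center. By Lemma 2(ii), zooming toward that direction reduces $\Psi$ by a constant factor. The tree therefore has constant branching and depth $O(\log(1/\varepsilon))$, where $\varepsilon$ is the relative error in the radius. Its size is polynomial in $1/\varepsilon$, whereas coreset methods take time exponential in $1/\varepsilon$.

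Throughout, the parameters satisfy

$$0<\eta\le\min\{\tfrac14,\tfrac p3\},\qquad 0<q\le g(p-3\eta)-3\eta,\qquad \varepsilon,\delta\in(0,\tfrac12]. \tag{6}$$

The derived quantities are listed in Table I.

| Variable | Value | Role |
|---|---|---|
| $m$ | $\lceil 8/\eta^3\rceil$ | Number of dominant directions |
| $\kappa$ | $\eta/\sqrt m$ | Step size in (4) |
| $T$ | $\lceil 2\kappa^{-2}\ln(1/\varepsilon)\rceil$ | Depth of the search |
| $\nu$ | $1/(m(d+1))$ | Regularization of the covariance |
| $\theta$ | $\eta/(2(d+1)^2)$ | Frank–Wolfe step size |

*Table I: Derived parameters*

### A. BallSearch

Let $k=\lceil pn\rceil$, and let $\rho$ be the smallest $k$-NN distance in $\mathcal X$, where each point counts as its own first neighbor. Let $B_0$ be the corresponding ball. Any two points in an optimal ball are within distance $2R_p(\mathcal X)$, so

$$\rho/2\le R_p(\mathcal X)\le\rho. \tag{7}$$

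> **Algorithm 1: BallSearch**
>
> **Input:** $\mathcal X,p,q,\eta,\varepsilon,\delta$
>
> 1. Set $\mathcal B\leftarrow\{B_0\}$. If $\rho=0$, return $B_0$.
> 2. For each $R=\rho(1+\varepsilon)^{-j}$ with integer $j\ge0$ and $R\ge\rho/2$, and for each $i\in[n]$, explore to depth $T$ the tree rooted at the frame $(x_i,R)$. At each frame $(z,r)$:
>    - Add $B(z,(1+\varepsilon)R)$ to $\mathcal B$.
>    - Call RoundOrZoom$(z,r,R)$, which returns some balls and a list $\mathcal E$ of directions. Add the balls to $\mathcal B$.
>    - Create one child for each $e\in\mathcal E$ using (4).
> 3. Return the smallest ball of $\mathcal B$ that contains at least $qn$ points.

### B. RoundOrZoom

Fix a frame and a radius. Let $J=\{i:b_i>0\}$, and set $w_i=a_i/b_i$ for $i\in J$, so that the $i$-th inequality reads $\langle w_i,v\rangle\ge1$. The subroutine maintains a matrix $M$ of order $d+1$ in the convex set

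$$\mathcal K\triangleq\{M:\ 0\preceq M\preceq I/m,\ \operatorname{tr}M\le1\}.$$

With $\Sigma=M+\nu I$ and $S_i=w_i^{\top}\Sigma w_i$, its objective is

$$F(M)\triangleq\frac{n-|J|}{n}+\frac1n\sum_{i\in J}\frac{S_i}{1+S_i}\ \in[0,1]. \tag{8}$$

The term $S_i/(1+S_i)$ is Cantelli's bound on the probability that a centered variable with variance $S_i$ is at least $1$. We also define

$$W\triangleq\frac1n\sum_{i\in J}\frac{w_iw_i^\top}{(1+S_i)^2},\qquad \ell\triangleq\frac1n\sum_{i\in J}\frac{S_iw_i}{(1+S_i)^2}. \tag{9}$$

Let $\lambda_1\ge\lambda_2\ge\cdots\ge0$ be the eigenvalues of $W$, with orthonormal eigenvectors $u_1,u_2,\dots$, and set $\lambda_j=0$ for $j>d+1$. With $m'=\min\{m,d+1\}$, let

$$M'\triangleq\frac1m\sum_{j\le m'}u_ju_j^\top\in\mathcal K. \tag{10}$$

> **Algorithm 2: RoundOrZoom**
>
> **Input:** $z,r,R$
>
> 1. Set $M\leftarrow0$, and compute $W$ and $M'$ from (9) and (10).
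> 2. While $\langle W,M'-M\rangle>\eta$, set $M\leftarrow M+\theta(M'-M)$ and recompute $W$ and $M'$.
> 3. Let $\mathcal E=\{\pm u_1,\dots,\pm u_{m'}\}$. If $\ell\neq0$, add $\ell/\|\ell\|$ to $\mathcal E$.
> 4. Draw $\lceil\eta^{-1}\ln(1/\delta)\rceil$ independent vectors $y\sim\mathcal N(0,\Sigma)$.
> 5. Return the balls $B(c(y/\|y\|),R)$ and the list $\mathcal E$.

Since $\Sigma\succ0$, the centers in step 5 are almost surely well defined. The list $\mathcal E$ does not depend on the Gaussian draws, so the trees in Algorithm 1 are deterministic.

## IV. Volume Ratio and Running Time of Algorithm 1

In this section we analyze BallSearch, using the guarantee for RoundOrZoom proved in Section V.

**Theorem 1.** *Under (6), Algorithm 1 returns a ball containing at least $qn$ points. With probability at least $1-\delta$, its radius is at most $(1+\varepsilon)^2R_p(\mathcal X)$. The running time is*

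$$\operatorname{poly}(n,d)\cdot\log(1/\delta)\cdot(1/\varepsilon)^{O(\eta^{-5}\log(1/\eta))}.$$

*Proof.* By Lemma 1 we have $q\le p$. Hence $B_0$ contains at least $qn$ points, and the output is well defined. The case $\rho=0$ is immediate, so assume $\rho>0$.

Let $c^\star$ be the center of an optimal ball. By (7), some radius $R$ tried in step 2 satisfies $R_p(\mathcal X)\le R\le(1+\varepsilon)R_p(\mathcal X)$. Choose $x_i\in B(c^\star,R)$. The root $(x_i,R)$ has $\Psi_{c^\star}\le R$.

Starting at this root, move to a child whose direction satisfies $\langle e,v(c^\star)\rangle\ge\kappa$, for as long as one exists and the depth is below $T$. This path is deterministic. By Lemma 2(ii), each move multiplies $\Psi_{c^\star}$ by at most $\sqrt{1-\kappa^2}$.

Suppose the path stops before depth $T$. Then Theorem 2 applies at its last frame. With probability at least $1-\delta$, it gives a ball of radius $R$ in $\mathcal B$ that contains at least $qn$ points.

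Otherwise the path reaches a frame $(z,r)$ at depth $T$, and (5) gives

$$\|c^\star-z\|\le(1-\kappa^2)^{T/2}R\le\varepsilon R.$$

The candidate $B(z,(1+\varepsilon)R)$ then contains $B(c^\star,R)$, and hence at least $pn$ points. In both cases the radius bound follows.

There are $O(n/\varepsilon)$ trees, each with at most $(2m+1)^{T+1}$ frames. Here $m=O(\eta^{-3})$ and $T=O(\eta^{-5}\log(1/\varepsilon))$. By Theorem 2, each frame takes time $\operatorname{poly}(n,d,1/\eta)\log(1/\delta)$. Multiplying these bounds gives the running time. ∎

**Corollary 1.** *Fix $p\in(0,1]$ and $0<q<g(p)$. For every $\alpha\in(0,1]$, there is a $(p,q,1+\alpha)$-learner that uses $O(d)$ samples and time $\operatorname{poly}(d/\alpha)$. The constants depend only on $p$ and $q$.*

*Proof.* By continuity of $g$, there is a small $\eta>0$ for which (6) holds with $(p-\eta,q+\eta)$ in place of $(p,q)$. Balls have VC dimension $d+1$. So with $n=O(d/\eta^2)$ samples, with probability at least $5/6$, the empirical and true masses of every ball differ by at most $\eta$ [21]. On this event $R_{p-\eta}(\mathcal X)\le R_p(\mathcal D)$, and every ball of empirical mass at least $q+\eta$ has true mass at least $q$. Apply Theorem 1 with $\delta=1/6$ and $\varepsilon=\alpha/(4d)$. The volume ratio is at most $(1+\varepsilon)^{2d}\le e^{\alpha/2}\le1+\alpha$. ∎

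## V. Bounds on Algorithm 2

The loop in RoundOrZoom ends when

$$\langle W,M'-M\rangle\le\eta. \tag{11}$$

We show that this happens quickly, and that it guarantees either a useful direction or a successful rounding.

**Theorem 2.** *Algorithm 2 updates $M$ at most $4(d+1)^2/\eta^2$ times. Suppose that $B(c^\star,R)$ contains at least $pn$ points and that $\langle e,v(c^\star)\rangle<\kappa$ for all $e\in\mathcal E$. Then, with probability at least $1-\delta$, one of the returned balls contains at least $(g(p-3\eta)-3\eta)\,n$ points.*

*Proof.* We use two lemmas, whose proofs are in Appendices B and C.

**Lemma 3.** *Each update of $M$ increases $F(M)$ by at least $\eta^2/(4(d+1)^2)$.*

**Lemma 4.** *Let $M\in\mathcal K$ and $y\sim\mathcal N(0,M+\nu I)$. The expected fraction of points in $B(c(y/\|y\|),R)$ is at least $g(F(M))-2\eta$.*

Since $F\in[0,1]$, Lemma 3 bounds the number of updates. From now on, all quantities refer to the final $M$. Write $v=v(c^\star)$ and

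$$H\triangleq\langle W,\Sigma\rangle=\frac1n\sum_{i\in J}\frac{S_i}{(1+S_i)^2}\le\frac14 .$$

For every $i\in J$,

$$\mathbf 1\{\langle w_i,v\rangle\ge1\}\le\left(\frac{S_i+\langle w_i,v\rangle}{1+S_i}\right)^2 .$$

We average this over the points, bounding the indicator by $1$ for $i\notin J$. Lemma 2(i) and the identity $\frac{S^2}{(1+S)^2}=\frac S{1+S}-\frac S{(1+S)^2}$ give

$$p\le F(M)-H+2\langle\ell,v\rangle+v^\top Wv. \tag{12}$$

By (11), and since $W\succeq0$ and $M\preceq\Sigma$,

$$\lambda_{m+1}\le\frac1m\sum_{j\le m}\lambda_j=\langle W,M'\rangle\le H+\eta\le\frac12. \tag{13}$$

The vector $v$ has unit norm, and $|\langle u_j,v\rangle|<\kappa$ for $j\le m'$. Therefore

$$v^\top Wv\le\lambda_{m+1}+\kappa^2\sum_{j\le m}\lambda_j\le H+\eta+\frac{\eta^2}2. \tag{14}$$

For any unit vector $u$, the Cauchy–Schwarz inequality gives

$$\langle\ell,u\rangle=\frac1n\sum_{i\in J}\frac{S_i}{1+S_i}\cdot\frac{\langle w_i,u\rangle}{1+S_i}\le\sqrt{u^\top Wu}\le\sqrt{\lambda_1}.$$

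By (13), $\|\ell\|\le\sqrt{m/2}$. The assumption on $\mathcal E$ then gives

$$2\langle\ell,v\rangle\le2\kappa\|\ell\|\le\sqrt2\,\eta. \tag{15}$$

Substituting (14) and (15) into (12), the term $H$ cancels and we obtain $F(M)\ge p-3\eta$.

By Lemmas 1 and 4, the fraction of points covered in one draw has mean at least $g(p-3\eta)-2\eta$. A random variable in $[0,1]$ is at least its mean minus $\eta$ with probability at least $\eta$. So all the draws fail with probability at most $(1-\eta)^{\eta^{-1}\ln(1/\delta)}\le\delta$. ∎

## VI. Lower Bounds

We now turn to coverage above the threshold. Call a pair $(p,q)$ *hard* if both of the following statements hold.

1. Unless $\mathrm{NP}=\mathrm{RP}$, there is no $(p,q,\exp(d^{1-c}))$-learner for any $c\in(0,1)$.
2. Under the randomized ETH, there is a constant $C=C(p,q)$ for which there is no $(p,q,\exp(d/\log^Cd))$-learner.

**Theorem 3.** *Every pair with $1/2\le p<1$ and $g(p)<q<p$ is hard.*

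Since $g(p)<1/2$ for $p<1$, this includes all pairs with $1/2\le q<p<1$. For smaller $p$, define

$$h(p)\triangleq Q\Big(\frac{1-\lambda}{\sqrt\lambda}\Big),\qquad\lambda=\ln\frac1{1-p}.$$

**Theorem 4.** *Under the SSE hypothesis, every pair with $0<p<1/2$ and $h(p)<q<p$ is hard. The ratio $h(p)/g(p)$ is bounded on $(0,1/2]$ and tends to $e^{3/4}$ as $p\to0$.*

Appendix D reduces both theorems to a problem about halfspaces, and Appendices E and F complete the proofs. Table II gives some values of the thresholds.

| $p$ | Ratio $1+o(1)$ for $q$ below | Hard for $q$ above |
|---|---|---|
| 0.99 | 0.460 | 0.460 |
| 0.9 | 0.369 | 0.369 |
| 0.8 | 0.309 | 0.309 |
| 0.5 | 0.159 | 0.159 |
| 0.2 | 0.023 | 0.050 (SSE) |
| 0.1 | 0.0013 | 0.0029 (SSE) |

*Table II: Coverage thresholds, rounded*

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Continuity and the value $g(1)$ follow from (1). For $p\in(0,1)$, write $p=1/(1+t^2)$ with $t>0$. Then

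$$g'(p)=\frac{\varphi(t)(1+t^2)^2}{2t}>0,\qquad \frac{d}{dt}\ln g'(p)=-t+\frac{4t}{1+t^2}-\frac1t=-\frac{(t^2-1)^2}{t(1+t^2)}\le0 .$$

Since $t$ decreases with $p$, the derivative $g'$ increases with $p$. Convexity and $g(0)=0$ give $g(p)\le p\,g(1)$. ∎

*Proof of Lemma 2.* Let $u=c-z$, $D=\|u\|^2+r^2$ and $v=v(c)$. From (2),

$$\frac uD=\frac{v'}{2r},\qquad\frac{\|u\|^2}D=\frac{1+v_0}2,\qquad\frac{r^2}D=\frac{1-v_0}2 .$$

Expanding $\|x_i-c\|^2=\|(x_i-z)-u\|^2$ gives

$$\frac{2r^2}{D}\big(R^2-\|x_i-c\|^2\big)=\big(R^2-\|x_i-z\|^2\big)(1-v_0)+2r\langle x_i-z,v'\rangle-r^2(1+v_0).$$

The right side equals $\langle a_i,v\rangle-b_i$, which proves (i).

For (ii), we complete the square and use $\|e'\|^2+e_0^2=1$:

$$\begin{aligned}D\big(1-\kappa\langle e,v\rangle\big)&=(1-\kappa e_0)\|u\|^2-2\kappa r\langle e',u\rangle+(1+\kappa e_0)r^2\\&=(1-\kappa e_0)\big(\|c-z^+\|^2+(r^+)^2\big).\end{aligned}$$

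Dividing by $2(1-\kappa e_0)r^+=2r\sqrt{1-\kappa^2}$ gives the claim. ∎

## Appendix B: Proof of Lemma 3

The update changes $S_i$ by $\Delta_i=\theta\,w_i^\top(M'-M)w_i$. Both $M$ and $M'$ lie between $0$ and $I/m$, and $S_i\ge\nu\|w_i\|^2$. Hence

$$|\Delta_i|\le\theta\|w_i\|^2/m\le\theta(d+1)S_i .$$

Since $S_i+\Delta_i\ge0$,

$$\frac{S_i+\Delta_i}{1+S_i+\Delta_i}-\frac{S_i}{1+S_i}=\frac{\Delta_i}{(1+S_i)^2}-\frac{\Delta_i^2}{(1+S_i)^2(1+S_i+\Delta_i)}\ge\frac{\Delta_i}{(1+S_i)^2}-\theta^2(d+1)^2 .$$

Summing over $i\in J$ and dividing by $n$, the increase in $F$ is at least

$$\theta\langle W,M'-M\rangle-\theta^2(d+1)^2\ge\theta\eta-\theta^2(d+1)^2=\frac{\eta^2}{4(d+1)^2}.\qquad∎$$

## Appendix C: Proof of Lemma 4

We have $\operatorname{tr}\Sigma\le1+1/m\le1+\eta$ and $\Sigma\preceq(2/m)I$. So $\|y\|^2$ has mean at most $1+\eta$ and variance $2\operatorname{tr}\Sigma^2\le8/m$. By Chebyshev's inequality,

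$$\Pr[\|y\|>1+\eta]\le\frac8{m\eta^2}\le\eta .$$

We bound the probability that $x_i$ is covered using Lemma 2(i).

**Case 1: $i\notin J$.** Here $b_i\le0$, so $x_i$ is covered whenever $\langle a_i,y\rangle\ge0$. This has probability at least $1/2=g(1)$.

**Case 2: $i\in J$.** We claim that the probability is at least $g(S_i/(1+S_i))-2\eta$. This is trivial if $S_i=0$. Otherwise let $t=S_i^{-1/2}$, so that $g(S_i/(1+S_i))=Q(t)$. The point is covered whenever $\langle w_i,y\rangle\ge1+\eta$ and $\|y\|\le1+\eta$. This has probability at least

$$Q((1+\eta)t)-\eta\ge Q(t)-\eta t\varphi(t)-\eta\ge Q(t)-2\eta .$$

By (8), the arguments of $g$ in the two cases average to $F(M)$. The lemma follows from Lemma 1 and Jensen's inequality. ∎

## Appendix D: Reduction from Halfspaces to Balls

A *$(p,q)$-gap reduction* is a polynomial-time map from 3SAT formulas on $s$ variables to finitely supported random vectors $Y$ with $\|Y\|\le\operatorname{poly}(s)$. The support is listed explicitly, with rational probabilities and with coordinates computable to any polynomial number of bits. For some constants $t>t'>0$ and $q'<q$, we require the following.

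- If the formula is satisfiable, some unit vector $u$ has $\Pr[\langle Y,u\rangle\ge t]\ge p$.
- Otherwise, every $u$ with $\|u\|\le1$ has $\Pr[\langle Y,u\rangle\ge t']\le q'$.

**Lemma 5.** *If a $(p,q)$-gap reduction exists, then $(p,q)$ is hard.*

*Proof.* Let $\gamma=\min\{t-t',q-q'\}/2$. Let $K=\operatorname{poly}(s)$ satisfy $K\ge2t$ and $K\ge\|Y\|$ always. Draw $j$ uniformly from $[P]$, independently of $Y$, where $P=\lceil K^2/\gamma^3\rceil$. Writing $\mathbf e_j$ for a standard basis vector of $\mathbb R^P$, set

$$X=\Big(Y,\ \sqrt{K^2-\|Y\|^2}\;\mathbf e_j\Big),\qquad r_0=\sqrt{K^2-t^2},\qquad r_1=\sqrt{K^2-(t-\gamma)^2}.$$

Then $\|X\|=K$ always.

If the formula is satisfiable, the ball with center $(tu,0)$ and radius $r_0$ contains $X$ whenever $\langle Y,u\rangle\ge t$. Its mass is therefore at least $p$.

Suppose the formula is unsatisfiable, and consider any ball $B(c,r_1)$. If $c=0$, it has mass zero. Otherwise write $c/\|c\|=(u,u')$. The event $X\in B(c,r_1)$ implies

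$$\Big\langle X,\frac c{\|c\|}\Big\rangle\ge\frac{\|c\|^2+(t-\gamma)^2}{2\|c\|}\ge t-\gamma .$$

So either $\langle Y,u\rangle\ge t-2\gamma\ge t'$ or $K|u'_j|>\gamma$. The second event has probability at most $K^2/(\gamma^2P)\le\gamma$. Hence the ball has mass at most $q'+\gamma<q$.

Round the support of $X$ to rational points, moving each by at most $\iota=(r_1-r_0)/4$. The two conclusions remain valid with radii $r_0+\iota$ and $r_1-\iota$. They also remain valid after appending zero coordinates, since projecting a center onto the original coordinates only reduces distances. Moreover,

$$\ln\frac{r_1-\iota}{r_0+\iota}\ge\frac{r_1-r_0}{2r_1}\ge\frac{r_1^2-r_0^2}{4r_1^2}\ge\frac{t\gamma}{4K^2}.$$

Choose a constant $C_0$ such that $s^{C_0}$ exceeds both $8K^2/(t\gamma)$ and the dimension of $X$. Pad to any dimension $d\ge s^{C_0}$, and run a learner with $\Gamma(d)\le\exp(d/s^{C_0})$. On a satisfiable formula it returns, with constant probability, a ball of mass at least $q$ and radius at most $(r_0+\iota)e^{t\gamma/(8K^2)}$. On an unsatisfiable formula, no ball of radius at most $r_1-\iota$ has mass $q$. The mass of the returned ball can be computed exactly, and the two radii differ by an inverse polynomial. So we decide 3SAT with one-sided error in time $\operatorname{poly}(d)$.

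For $\Gamma=\exp(d^{1-c})$, take $d=\lceil s^{C_0/c}\rceil$, which gives $\mathrm{NP}=\mathrm{RP}$. For $\Gamma=\exp(d/(\log_2d)^{2C_0})$, take $d=2^{\lceil\sqrt s\rceil}$. The resulting running time $2^{O(\sqrt s)}$ contradicts the randomized ETH. ∎

Both gap reductions use the following form of the central limit theorem. For $\tau>0$, we read $Q(\tau/0)$ as $0$.

**Lemma 6.** *Let $X_1,X_2,\dots$ be finitely many independent centered variables with $|X_j|\le b$ and total variance $x$. For every $\tau>0$,*

$$\Pr\Big[\sum_jX_j\ge\tau\Big]\le Q(\tau/\sqrt x)+\sqrt b+b/\tau^2 .$$

*Proof.* If $x\le b$, use Chebyshev's inequality. Otherwise use the Berry–Esseen theorem, whose constant is less than $1$. The error is at most $x^{-3/2}\sum_j\mathbb E|X_j|^3\le b/\sqrt x\le\sqrt b$. ∎

## Appendix E: Proof of Theorem 3

A *label cover instance* consists of a regular graph $(V,E)$ with $N$ vertices and, for each edge $e$ and endpoint $v$, a map $\pi_{e,v}:[L]\to[L']$. A labeling $\phi:V\to[L]$ satisfies the edge $e=\{v,w\}$ if $\pi_{e,v}(\phi(v))=\pi_{e,w}(\phi(w))$.

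**Lemma 7** (Smooth label cover [16], [17]). *For all $\zeta,\sigma>0$, there are constants $L,L'$ depending on $\zeta$ and $\sigma$, and a constant $\Delta$ depending only on $\zeta$, for which the following holds. It is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which no labeling satisfies more than a $\zeta$ fraction. This holds for instances with three properties:*

1. *For every vertex $v$ and labels $i\ne i'$, at most a $\sigma$ fraction of the edges $e$ at $v$ have $\pi_{e,v}(i)=\pi_{e,v}(i')$.*
2. *Every preimage $\pi_{e,v}^{-1}(j)$ has at most $\Delta$ elements.*
3. *For $\beta>0$, every set of at least $\beta N$ vertices spans at least a $\beta^2/2$ fraction of the edges.*

**Construction.** By continuity of $g$, we may increase $p$ slightly and assume that it is rational. Let $t=\sqrt{(1-p)/p}\le1$. Since $Q(t)<q$, we can fix $t'\in(0,t)$ and $q'$ with $Q(t')<q'<q$. For a small constant $\beta>0$, apply Lemma 7 with $\zeta=\beta^8/128$ and $\sigma=\beta^8/(1024\Delta^4)$.

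Let $\mathcal H$ be the subspace of vectors $f=(f_v)_{v\in V}$, with $f_v\in\mathbb R^L$, that satisfy

$$\sum_{i\in\pi_{e,v}^{-1}(j)}f_v(i)=\sum_{i\in\pi_{e,w}^{-1}(j)}f_w(i)\qquad\text{for all }e=\{v,w\}\in E,\ j\in[L']. \tag{16}$$

Let $\Pi$ be the orthogonal projection onto $\mathcal H$. Let $\xi\in\mathbb R^L$ have independent coordinates, each equal to $t$ with probability $p$ and to $-1/t$ otherwise. These coordinates have mean $0$ and variance $1$. For an independent uniform vertex $v$, set

$$Y=\sqrt N\,\Pi(\mathbf e_v\otimes\xi).$$

The support of $Y$ has at most $N2^L$ points, and $\|Y\|\le\sqrt{NL}/t$. For $\|u\|\le1$, the vector $f=\sqrt N\,\Pi u\in\mathcal H$ satisfies

$$\langle Y,u\rangle=\langle\xi,f_v\rangle,\qquad\mathbb E_v\|f_v\|^2\le1. \tag{17}$$

**Satisfiable case.** If $\phi$ satisfies all edges, then $f_v=\mathbf e_{\phi(v)}$ defines a vector in $\mathcal H$, and $u=f/\sqrt N$ is a unit vector. The variable $\langle Y,u\rangle=\xi_{\phi(v)}$ equals $t$ with probability $p$.

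**Unsatisfiable case.** Fix $f\in\mathcal H$ as in (17). Following the decoding argument of [16], [17], we first show that

$$\Pr_v\big[\|f_v\|_\infty\ge\beta\big]\le2\beta. \tag{18}$$

Suppose not. By Markov's inequality, the set $U$ of vertices with $\|f_v\|_\infty\ge\beta$ and $\|f_v\|^2\le1/\beta$ has at least $\beta N$ elements. For $v\in U$, define

$$A_v=\{i:|f_v(i)|\ge\beta/2\},\qquad A_v'=\{i:|f_v(i)|\ge\beta/(4\Delta)\}.$$

Then $1\le|A_v|\le4/\beta^3$ and $|A'_v|\le16\Delta^2/\beta^3$.

Call an edge $e=\{v,w\}$ inside $U$ *good* if $\pi_{e,v}$ is injective on $A'_v$ and $\pi_{e,w}$ is injective on $A'_w$. By property 1 and regularity, injectivity fails on at most a $256\Delta^4\sigma/\beta^6=\beta^2/4$ fraction of all edges. By property 3, at least a $\beta^2/4$ fraction of all edges are good.

Take a good edge, a label $i$ with $|f_v(i)|\ge\beta$, and $j=\pi_{e,v}(i)$. The other labels of $\pi_{e,v}^{-1}(j)$ lie outside $A'_v$, so the left side of (16) has absolute value at least $3\beta/4$. On the right side, at most one label lies in $A'_w$, and the others contribute at most $\beta/4$. So some $i'\in A_w$ has $\pi_{e,w}(i')=j$.

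Now label each $v\in U$ independently and uniformly from $A_v$, and label the other vertices arbitrarily. Each good edge is satisfied with probability at least $\beta^6/16$. The expected fraction of satisfied edges is at least $\beta^8/64>\zeta$. This contradiction proves (18).

Applying Lemma 6 with $b=\beta/t$ to each vertex with $\|f_v\|_\infty<\beta$, we obtain

$$\Pr[\langle Y,u\rangle\ge t']\le\mathbb E_v\,G(\|f_v\|^2)+2\beta+\sqrt{\beta/t}+\frac{\beta}{t\,t'^2},\qquad G(x)\triangleq Q(t'/\sqrt x). \tag{19}$$

It remains to bound the first term. We claim that $G$ lies below its tangent at $1$:

$$G(x)\le Q(t')+\tfrac12t'\varphi(t')(x-1)\qquad\text{for all }x\ge0. \tag{20}$$

We have $G'(x)=t'\varphi(t'/\sqrt x)/(2x^{3/2})$ and $(\ln G')'(x)=(t'^2-3x)/(2x^2)$. So $G$ is convex on $[0,t'^2/3]$ and concave on $[t'^2/3,\infty)$. The second interval contains $1$, which gives (20) there. On the first interval it suffices, by convexity, to check the remaining endpoint $x=0$. There (20) reads $Q(t')\ge t'\varphi(t')/2$. This holds because $t'\le1$ and

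$$Q(t')\ge Q(1)>0.15>\varphi(1)/2\ge t'\varphi(t')/2 .$$

By (17) and (20), $\mathbb E_vG(\|f_v\|^2)\le Q(t')$. For small enough $\beta$, the right side of (19) is thus at most $q'$. We have a $(p,q)$-gap reduction, and Lemma 5 proves the theorem. ∎

## Appendix F: Proof of Theorem 4

For a regular graph on $N$ vertices, let $A$ be the normalized adjacency matrix. Expectations of functions on the vertices are taken under the uniform measure. The *SSE hypothesis* [18] states that for every $\zeta>0$ there is $\mu>0$ for which it is NP-hard to distinguish two cases:

- **Yes:** some set $S$ of size $\mu N$ has $\mathbb E[\mathbf 1_S\,A\mathbf 1_S]\ge(1-\zeta)\mu$.
- **No:** every set $S$ of size $\mu N$ has $\mathbb E[\mathbf 1_S\,A\mathbf 1_S]\le\zeta\mu$.

We may take $\mu N$ to be an integer that is at least $2$. If $|Z|\ge\mu N$, a random subset of $Z$ of size $\mu N$ contains any two given vertices of $Z$ with probability at least $\frac12(\mu N/|Z|)^2$. So in the No case,

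$$\mathbb E[\mathbf 1_Z\,A\mathbf 1_Z]\le2\zeta\mu\Big(\frac{|Z|}{\mu N}\Big)^2. \tag{21}$$

Taking $Z$ to be the whole vertex set shows that we may assume $\mu\le2\zeta$.

**Construction.** Recall that $\lambda=\ln(1/(1-p))<1$. Since $q>h(p)$, we can fix $\lambda'\in(\lambda,1)$ and constants $t,t',q'$ such that

$$0<t'<t<\frac{1-\lambda'}{\sqrt{\lambda'}},\qquad Q(t')<q'<q .$$

We choose a small $\beta\in(0,1)$, and then a sufficiently small $\zeta<\beta^8/200$. Let $k=\lceil\lambda'/\mu\rceil$, so that $\lambda'\le k\mu\le\lambda'+2\zeta\le2$. For independent uniform vertices $v_1,\dots,v_k$, set

$$Y=\sqrt{N/k}\,\sum_{j=1}^k\big(A\mathbf e_{v_j}-\mathbf 1/N\big).$$

The support has at most $N^k$ points, and $\|Y\|\le\sqrt{Nk}$. For $\|u\|\le1$, let $\tilde u=\sqrt Nu$ and $f=A\tilde u$. Then $\mathbb Ef^2\le\mathbb E\tilde u^2\le1$, and

$$\langle Y,u\rangle=\frac1{\sqrt k}\sum_{j=1}^k\big(f(v_j)-\mathbb Ef\big).$$

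**Yes case.** Take $u=\mathbf 1_S/\sqrt{\mu N}$, so that $f=A\mathbf 1_S/\sqrt\mu\ge0$ and $\mathbb Ef=\sqrt\mu$. By Markov's inequality, at least $(1-\sqrt\zeta)\mu N$ vertices have $A\mathbf 1_S\ge1-\sqrt\zeta$. One of them is sampled with probability at least $1-e^{-(1-\sqrt\zeta)\lambda'}$. In that event,

$$\langle Y,u\rangle\ge\frac{1-\sqrt\zeta-k\mu}{\sqrt{k\mu}}.$$

For small $\zeta$, the probability is at least $p$ and the right side is at least $t$.

**No case.** We first show that

$$\Pr_v\big[|f(v)|>\beta/\sqrt\mu\big]\le2\beta\mu. \tag{22}$$

Suppose not. After possibly negating $u$, there is a set $Z_1$ with $\beta\mu N\le|Z_1|\le\mu N$ on which $f>\beta/\sqrt\mu$. Let $Z_2=\{|\tilde u|>\beta/(2\sqrt\mu)\}$, which has at most $4\mu N/\beta^2$ elements. Split the next expectation according to membership in $Z_2$. Using the Cauchy–Schwarz inequality and $0\le A\mathbf 1_{Z_1}\le1$,

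$$\frac\beta{\sqrt\mu}\cdot\frac{|Z_1|}N\le\mathbb E[\tilde u\,A\mathbf 1_{Z_1}]\le\frac\beta{2\sqrt\mu}\cdot\frac{|Z_1|}N+\sqrt{\mathbb E[\mathbf 1_{Z_2}A\mathbf 1_{Z_1}]}.$$

Hence $\mathbb E[\mathbf 1_{Z_2}A\mathbf 1_{Z_1}]\ge\beta^4\mu/4$. Choose $Z\supseteq Z_1\cup Z_2$ with $\mu N\le|Z|\le5\mu N/\beta^2$. Then (21) gives $\beta^4\mu/4\le50\zeta\mu/\beta^4$, contradicting the choice of $\zeta$. This proves (22).

Write $f=f_0+f_1$, where $f_1=f\cdot\mathbf 1\{|f|>\beta/\sqrt\mu\}$. By (22), all the values $f_1(v_j)$ vanish except with probability $2\beta\mu k\le4\beta$. By Cauchy–Schwarz, $\sqrt k\,|\mathbb Ef_1|\le\sqrt{2\beta\mu k}\le2\sqrt\beta$.

The variables $X_j=(f_0(v_j)-\mathbb Ef_0)/\sqrt k$ are independent and centered. They are bounded by $b=2\beta/\sqrt{\lambda'}$ and have total variance at most $1$. With $\tau=t'-2\sqrt\beta>0$, Lemma 6 gives

$$\Pr[\langle Y,u\rangle\ge t']\le4\beta+Q(\tau)+\sqrt b+b/\tau^2 .$$

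This tends to $Q(t')$ as $\beta\to0$, so it is at most $q'$ for small $\beta$. By Lemma 5, the pair $(p,q)$ is hard.

**Comparison of the thresholds.** As $p\to0$,

$$\frac{(1-\lambda)^2}\lambda=\frac1p-\frac52+O(p),\qquad\frac{1-p}p=\frac1p-1 .$$

Since $Q(t)\sim\varphi(t)/t$ as $t\to\infty$, it follows that $h(p)/g(p)\to e^{3/4}$. The ratio is continuous on $(0,1/2]$, and is therefore bounded there. ∎
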